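\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand\R{\mathbb R}
\newcommand\Lib{\mathcal L}
\newcommand\B{\mathcal B}
\newcommand\Ki{\mathcal K_\infty}
\newcommand\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\begin{document}

\title{Order Convexity and the Complexity of Constructing LISS Lyapunov Functions under a Small Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov functions for networks of input-to-state stable systems are built from a path of decay points of the gain operator. We determine when such a path can be computed efficiently. We consider operators assembled from sums, maxima, piecewise linear gains and a fixed finite library of smooth, Lipschitz, efficiently computable gains and aggregation functions. The small gain condition is to hold on a cube with margin $\eps$. If every member of the library is order convex, that is, convex along nonnegative directions, then a decay point of prescribed norm and a path from it to the origin can be computed in time polynomial in the input length and $\log(1/\eps)$. For every other library the problem is NP-hard, even if a decay point is supplied. In that case, for each $\delta>0$, there are also networks of $O(\log(1/\eps))$ subsystems in which every piecewise polynomial path has total degree at least $\eps^{-1/2+\delta}$. Our algorithm attains the exponent $1/2$ if the library has bounded second derivatives. The main tool is a cutting plane method that finds approximate fixed points of monotone, order convex Lipschitz maps in polynomial time from first order information, although the feasible set need not be convex.
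\end{abstract}

{\small\textbf{Keywords:} cutting plane algorithm, monotone operator, order convexity, LISS Lyapunov function, small gain condition, complexity dichotomy}

\medskip

Input-to-state stability (ISS) \cite{Son} allows the analysis of a large system to be split into the analysis of its components and a test on their interconnection. For two components this test is the small gain theorem of \cite{JTP}. For $N$ components the gains are combined by monotone aggregation functions into a monotone operator $\Gamma$ on $\R^N_+$ \cite{DRW07,DRW10}. A Lyapunov function for the network is then obtained from an \emph{$\Omega$-path}, an increasing curve that starts at the origin and consists of \emph{decay points}, where $\Gamma(s)\ll s$. A bounded piece of such a curve proves local ISS (LISS) \cite{DR}.

Linear gains with summation can be treated by Perron--Frobenius theory, and pure maximization by the cycle condition, see \cite{KJ}. For general operators, R\"uffer and Wirth \cite{RW} and Geiselhart and Wirth \cite{GW} compute a decay point $w$ by simplicial algorithms. In \cite{GW} the path is obtained by interpolating the orbit $\Gamma^k(w)$, provided that it tends to zero, and this second step is regarded as the easy one. No bound on the running time is given. This leaves open for which gains and aggregation functions the construction can be carried out efficiently.

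We answer this question for networks built from sums, maxima, piecewise linear gains and a fixed finite library of further gains and aggregation functions. The members of the library are Lipschitz, smooth away from the boundary and computable in polynomial time. The task is to construct an $\Omega$-path of prescribed norm when the small gain condition holds on a cube with margin $\eps$. The answer, Theorem~\ref{thm:main}, depends on one property of the library. If all its members are \emph{order convex}, the task takes polynomial time. If one member is not, a single occurrence of it makes the task NP-hard, even when a decay point is known. Without any complexity assumption, piecewise polynomial paths can then require total degree $\eps^{-1/2+\delta}$, for any $\delta>0$. For libraries with bounded second derivatives our algorithm matches this exponent.

The positive half rests on a result about monotone maps in general. Finding a fixed point of a monotone map on a grid takes a superpolynomial number of queries \cite{CGLRY}. It can be done in quasipolynomial time \cite{CGLY}, and under cryptographic assumptions not in polynomial time \cite{BFHS}. Polynomial algorithms are known for convex maps, by convex programming, and for probabilistic polynomial systems with maxima or with minima \cite{ESY}. Order convexity is weaker than convexity and is the classical hypothesis for the monotone convergence of Newton's method \cite{Van,OR}. Gawlitza and Seidl \cite{GS} study the dual, order concave class and use convex optimization in their applications. We know of no earlier polynomial bound for order convex maps as such. The obstacle is that a tangent bounds the map only at points comparable with the point of contact. We show that tangents taken between a known lower bound and the unknown solution give valid cuts for the \emph{midpoint} of the two. This leads to a polynomial algorithm (Theorem~\ref{thm:least} and Corollary~\ref{cor:fix}).

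Several other ingredients have precedents. A monotone descent passes each breakpoint once, as in clearing algorithms for financial networks \cite{EN}, which Besting, Hoefer and Huth \cite{BHH} extend to piecewise linear payment functions. Adding a quadratic on small boxes to restore convexity is standard in global optimization \cite{ADFN}. The lower bounds use the approximation of a parabola by repeated folding \cite{Yar}, see also \cite{BN,HY}, and the idea of Pardalos and Vavasis \cite{PV} that one concave direction can enforce integrality.

Section~\ref{sec:pre} introduces the operators that we consider, and Section~\ref{sec:iss} states the construction problem. The algorithms are developed in Section~\ref{sec:alg}. Section~\ref{sec:low} contains the lower bounds and ends with the dichotomy. Examples follow in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and conventions}

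Vectors are ordered componentwise, and $x\ll y$ means $x_i<y_i$ for all $i$. We call $x,y$ \emph{comparable} if $x\le y$ or $y\le x$. We write $[a,b]=\{x:a\le x\le b\}$, $e=(1,\dots,1)^\top$ and $t_+=\max\{t,0\}$. The norm is always the maximum norm. Maxima and minima of vectors are taken componentwise.

Input numbers are rational and written in binary. \emph{Polynomial time} refers to the number of bit operations and oracle calls, as a function of the dimension and the length of these numbers. In particular, a tolerance $\eps$ enters through $\log(1/\eps)$.

\subsection{Gain operators and order convexity}

The class $\Ki$ consists of the increasing homeomorphisms of $\R_+$. A \emph{monotone aggregation function} is a continuous $\mu:\R^k_+\to\R_+$ that vanishes exactly at $0$, tends to infinity with $\|s\|$, and satisfies $\mu(s)<\mu(t)$ for $s\ll t$. For $k=1$ these are the $\Ki$ functions. Gains $\gamma_{ij}\in\Ki\cup\{0\}$ and aggregation functions $\mu_i$ define the \emph{gain operator}
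\[
\Gamma_i(s)=\mu_i\big(\gamma_{i1}(s_1),\dots,\gamma_{iN}(s_N)\big),\qquad i=1,\dots,N .
\]
It is \emph{monotone}, i.e., $s\le t$ implies $\Gamma(s)\le\Gamma(t)$.

\begin{definition}
A map $T$ on $[a,b]$ is \emph{order convex} if $T(\lambda x+(1-\lambda)y)\le\lambda T(x)+(1-\lambda)T(y)$ for all comparable $x,y\in[a,b]$ and all $\lambda\in[0,1]$.
\end{definition}

For a $C^2$ function this means that the second derivative in every direction $d\ge0$ is nonnegative.

\begin{definition}\label{def:oracle}
A \emph{first order oracle} with constant $\Lambda\ge1$ for $T:[a,b]\to\R^N$ receives a rational $q\in[a,b]$ and a rational $\eta>0$. It returns a rational affine map $A$ of polynomial length, whose linear part $J$ satisfies $J\ge0$ and $Je\le\Lambda e$, such that
\[
A(q)\ge T(q)-\eta e,\qquad A(y)\le T(y)\quad\text{for all }y\in[a,b]\text{ comparable with }q .
\]
\end{definition}

If $T$ is monotone, order convex and $C^1$, we may take the tangent at $q$, round it keeping the slopes nonnegative, and lower it by the rounding error. If $T_i$ is a maximum of finitely many such functions, we use one that is nearly maximal at $q$.

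\subsection{Libraries and networks}

\begin{definition}
A \emph{library} $\Lib$ is a finite set of monotone aggregation functions, each restricted to its unit cube $[0,1]^k$. Each member is Lipschitz on the cube and $C^\infty$ near $(0,1]^k$. The member and each of its partial derivatives can be evaluated at rational points of $(0,1]^k$, to a given tolerance, in polynomial time.

An \emph{$\Lib$-network} on $[0,re]$ is an operator $\Gamma$ each of whose components is a sum or a maximum of terms
\[
\beta(s_j)\qquad\text{or}\qquad c\,\mu\big(\beta_1(s_{j_1}),\dots,\beta_k(s_{j_k})\big).
\]
Here $\mu\in\Lib$, $c>0$ is rational, and the $\beta$'s are explicitly listed rational piecewise linear $\Ki$ functions, with $\beta_l(r)\le1$ in terms of the second kind. Each variable occurs at most once in each component.
\end{definition}

Members with $k=1$ serve as nonlinear gains, and the others as aggregation functions. Our algorithm uses only the following properties of a network.

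\begin{definition}
Let $\B\subset(0,r]$ be a finite set of rationals containing $r$. A box $[a,b]\subset[0,re]$ is a \emph{cell} if no interval $(a_i,b_i)$ meets $\B$. A monotone, $\Lambda$-Lipschitz map $\Gamma:[0,re]\to\R^N_+$ with $\Gamma(0)=0$ is \emph{admissible with defect} $K\ge0$ if on every cell $[a,b]$ the monotone map
\[
\Gamma^a(y)=\Gamma(y)+\tfrac K2\langle e,y-a\rangle^2e
\]
is order convex, and if for rational cells with $0\ll a\ll b$ we have a first order oracle for $\Gamma^a$ with constant $\Lambda+KN^2r+1$.
\end{definition}

\begin{lemma}\label{lem:adm}
If all members of $\Lib$ are order convex, every $\Lib$-network is admissible with $K=0$. If all members have bounded second derivatives, it is admissible with a defect $K$ that is polynomial in the number of terms and in the largest slope or factor $c$. In both cases $\B,\Lambda,K$ and the oracle answers can be computed in polynomial time.
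\end{lemma}

\begin{proof}
Let $\B$ consist of $r$ and all breakpoints in $(0,r)$. On a cell a nonlinear term has the form $c\mu(p+My)$ with $M\ge0$. Its second derivative in a direction $d\ge0$ is $cD^2\mu[Md,Md]$. This is nonnegative in the first case. In the second case it is at least $-CcS^2\langle e,d\rangle^2$, where $S$ is the largest slope and $C$ depends only on $\Lib$. Let $K$ be the sum of the numbers $CcS^2$ over all terms. Then each component of $\Gamma^a$ is a maximum of one or more monotone, order convex functions, which are smooth if $a\gg0$. The oracle is obtained as described after Definition~\ref{def:oracle}.
\end{proof}

\section{Input-to-state stability and small gain theorems}\label{sec:iss}

Consider subsystems $\dot x_i=f_i(x_1,\dots,x_N,u)$ with proper, positive definite, locally Lipschitz functions $V_i$ such that, almost everywhere,
\begin{equation}\label{eq:iss}
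V_i(x_i)\ge\Gamma_i\big(V_1(x_1),\dots,V_N(x_N)\big)+\gamma_u(\|u\|)\ \Longrightarrow\ \nabla V_i(x_i)f_i(x,u)\le-\alpha_i(\|x_i\|),
\end{equation}
where $\gamma_u\in\Ki$ and the $\alpha_i$ are positive definite.

\begin{definition}
An \emph{$\Omega$-path of norm $r$} is a continuous $\sigma:[0,1]\to[0,re]$ with strictly increasing components, $\sigma(0)=0$, $\|\sigma(1)\|=r$, and $\Gamma(\sigma(t))\ll\sigma(t)$ for $t>0$. If $\sigma$ is piecewise polynomial, its \emph{total degree} is the sum of the degrees of its pieces.
\end{definition}

The paths that we construct are polygons with $\Gamma(\sigma)+c\|\sigma\|e\le\sigma$ for some $c>0$. For such a path
\[
V(x)=\max_i\sigma_i^{-1}(V_i(x_i))
\]
is a LISS Lyapunov function on $\{x:V_i(x_i)<\sigma_i(1)\text{ for all }i\}$, by the standard argument of \cite{DRW10,DR}. Indeed, if $\gamma_u(\|u\|)\le c\|\sigma(V(x))\|$, then the premise of \eqref{eq:iss} holds for every index attaining the maximum.

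An $\Omega$-path also certifies the \emph{small gain condition}
\begin{equation}\label{eq:sgc}
\Gamma(s)\not\ge s\qquad\text{for all }s\in[0,\sigma(1)]\setminus\{0\}.
\end{equation}
To see this, take the least $t$ with $s\le\sigma(t)$. For some $i$ we have $s_i=\sigma_i(t)>\Gamma_i(\sigma(t))\ge\Gamma_i(s)$.

To measure robustness we use the uniform small gain condition of \cite{MKG} with a linear rate. We say that $\Gamma$ has \emph{margin} $\eps$ on $[0,re]$ if
\[
\Gamma(s)+\eps\|s\|e\not\ge s\qquad\text{for all }s\in[0,re]\setminus\{0\}.
\]

\begin{problem}\label{prob}
Given $\Gamma$, $r>0$ and $\eps\in(0,1]$, either return an $\Omega$-path of norm $r$, or correctly report that $\Gamma$ does not have margin $\eps$ on $[0,re]$.
\end{problem}

Every returned path is thus a valid certificate, and a path must be returned whenever the margin holds. Its endpoint is a decay point of the prescribed norm.

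\section{A cutting plane algorithm for computing a decay point and an $\Omega$-path}\label{sec:alg}

\subsection{Some facts about supersolutions and the ellipsoid method}

Let $T:[a,b]\to\R^N$ be continuous and monotone with $T(b)\le b$, and put $F(x)=T(x)-x$. The set of \emph{supersolutions} $\{x\in[a,b]:F(x)\le0\}$ is nonempty, compact and closed under minima. It therefore has a least element $x^*$. The point $\max\{a,T(x^*)\}$ is a supersolution below $x^*$, so
\begin{equation}\label{eq:least}
x^*=\max\{a,T(x^*)\}.
\end{equation}

We use the central cut ellipsoid method \cite[Theorem 3.2.1]{GLS} in the following form. Given a rational box $X\subset\R^N$ and $\kappa>0$, it produces in polynomial time a sequence of points $z\in X$, whose lengths are polynomial in those of $X$ and $\kappa$. For each $z$ we may stop, or supply a \emph{cut} $\{y:g^\top y\le g^\top z\}$ with $g\ne0$. If we never stop, the points of $X$ that satisfy all cuts form a set of volume less than $\kappa^N$.

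\subsection{The midpoint algorithm}

Assume that $T$ has a first order oracle with constant $\Lambda$. A cut for $x^*$ is available only from points known to be comparable with $x^*$, and we will know this only for points below $x^*$. We therefore search for a different target.

\begin{lemma}\label{lem:mid}
Let $a\le u\le q\le x^*$ and $F(u)\le\rho e$, and put $m=\frac12(u+x^*)$. Every oracle answer $A$ at $q$ satisfies $A(m)-m\le\frac\rho2e$.
\end{lemma}

\begin{proof}
Both $u$ and $x^*$ are comparable with $q$, and $A$ is affine. Hence $A(m)-m\le\frac12F(u)+\frac12F(x^*)\le\frac\rho2e$.
\end{proof}

The point $m$ itself need not be comparable with $q$. The next result shows that a search for $m$ either reduces the residual or doubles a side of the box in which we are allowed to query.

\begin{proposition}\label{prop:round}
Let $a\le u\le v\le x^*$ and $F(u)\le\rho e$ with $\rho>0$, and put $\kappa=\rho/(24(\Lambda+1))$. In polynomial time we can find either
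\begin{enumerate}
\item[(a)] a point $q\in[u,v]$ with $F(q)\le\frac34\rho e$, or
\item[(b)] an index $i$ with $x_i^*-u_i>2(v_i-u_i)+2\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
Run the ellipsoid method on $X=[u-\kappa e,v+2\kappa e]$. Given $z\in X$, let $q$ be its componentwise projection onto $[u,v]$, so that $\|z-q\|\le2\kappa$. Query $q$ with $\eta=\rho/8$ and put $f(y)=A(y)-y$. This map is $(\Lambda+1)$-Lipschitz. If $f(q)\le\frac58\rho e$, then (a) holds and we stop.

Otherwise choose $i$ with $f_i(q)>\frac58\rho$. Then $f_i(z)>\frac{13}{24}\rho$, while $f_i(m)\le\frac\rho2$ by Lemma~\ref{lem:mid}. In particular $f_i$ is not constant. Supply the cut $f_i(y)\le f_i(z)$, and record the stronger inequality $f_i(y)\le\frac\rho2$.

Suppose that we never stop. Let $P$ be the set of $y\ge u$ that satisfy all recorded inequalities. It contains $m$. Each recorded inequality has the form $y_i\ge c+\sum_jJ_{ij}y_j$ with $J_{ij}\ge0$, so $P$ is closed under minima. Thus $P$ has a least element $p$, which we find by minimizing $\langle e,y\rangle$ with linear programming, cf.\ \cite{CV}.

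If $p\le v+\kappa e$, the cube of radius $\kappa$ about $p$ lies in $X$. On this cube every recorded $f_i$ is at most $\frac\rho2+\frac\rho{24}=\frac{13}{24}\rho$, so the cube satisfies all cuts. This contradicts the volume bound. Hence $p_i>v_i+\kappa$ for some $i$, and
\[
x_i^*-u_i=2(m_i-u_i)\ge2(p_i-u_i)>2(v_i-u_i)+2\kappa.\qedhere
\]
\end{proof}

\medskip
\noindent\textsc{The Midpoint Algorithm} (tolerance $\delta>0$)
\smallskip\hrule\smallskip
\noindent\textbf{Step (0)} Set $u=a$ and $\rho=\|b-a\|$.

\noindent\textbf{Step (1)} If $\rho\le\delta$, return $u$. Otherwise set $v=u$.

\noindent\textbf{Step (2)} Apply Proposition~\ref{prop:round}. In case (b) replace $v_i$ by $u_i+2(v_i-u_i)+2\kappa$ and repeat this step.

\noindent\textbf{Step (3)} In case (a) round the components of $q$ down to multiples of $\delta/8$, obtaining $q'$. Set $u=\max\{a,q'\}$, replace $\rho$ by $\frac78\rho$, and go to Step (1).
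\smallskip\hrule\medskip

\begin{theorem}\label{thm:least}
Let $T:[a,b]\to\R^N$ be continuous, monotone and order convex, with $T(b)\le b$ and a first order oracle. In polynomial time the midpoint algorithm returns $u$ with
\[
a\le u\le x^*,\qquad T(u)\le u+\delta e .
\]
Each $u_i$ is either $a_i$ or an integer multiple of $\delta/8$.
\end{theorem}

\begin{proof}
The invariants are $a\le u\le v\le x^*$ and $F(u)\le\rho e$. They hold initially because $F(a)\le T(b)-a\le b-a$. Step (2) preserves them by (b). In Step (3) the new point satisfies $q-\frac\delta8e\le u\le q$. Monotonicity gives $F(u)\le F(q)+\frac\delta8e\le\frac78\rho e$, with the old value of $\rho$.

Step (1) is visited $O(\log(2+\|b-a\|/\delta))$ times. Between two visits, Step (2) is repeated at most $N\log_2(2+\|b-a\|/\kappa)$ times, since $v_i-u_i\le\|b-a\|$. The components of $v-u$ are integer multiples of $\kappa$, and $u$ is rounded. So all numbers keep polynomial length.
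\end{proof}

\begin{corollary}\label{cor:fix}
Let $T:[a,b]\to[a,b]$ be monotone, order convex and $\Lambda$-Lipschitz, with a first order oracle. For $\gamma>0$, a point $u$ with $\|T(u)-u\|\le\gamma$ can be computed in polynomial time.
\end{corollary}

\begin{proof}
We may assume $a\ne b$. Put $\lambda=\min\{1,\gamma/(\Lambda\|b-a\|)\}$, and apply Theorem~\ref{thm:least} to $T'=T-\frac\gamma2e$ with $\delta=\lambda\gamma/2$. Then $T(u)\le u+\gamma e$. By order convexity, $(1-\lambda)u+\lambda b$ is a supersolution of $T'$. So the least supersolution $x^*$ of $T'$ satisfies $0\le x^*-u\le\lambda(b-a)$. From \eqref{eq:least} and $T\ge a$ we get $T(x^*)\ge x^*$. Hence $T(u)-u\ge-\Lambda\|x^*-u\|e\ge-\gamma e$.
\end{proof}

\subsection{Crossing a cell}

We now drop the assumption $T(b)\le b$. Components are held at $b_i$ until they are allowed to decrease.

\begin{lemma}\label{lem:cell}
Let $a\ll b$ and $\delta>0$, and let $T:[a,b]\to\R^N$ be continuous, monotone and order convex, with a first order oracle. In polynomial time we can either correctly report that $T(s)\ge s$ for some $s\in[a,b]$, or compute points
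\[
b=y^0\ge y^1\ge\dots\ge y^p\ge a,\qquad p\le N,
\]
with the following properties. Some component of $y^p$ equals that of $a$. If $y_i^{k+1}<y_i^k$, then $T_i(y)\le y_i+\delta$ on the whole segment from $y^k$ to $y^{k+1}$. Each $y^k_i$ is $a_i$, $b_i$ or a multiple of $\delta/(16N)$.
\end{lemma}

\begin{proof}
Put $\delta'=\delta/(2N)$. We maintain a set $I_k$ of $k$ indices such that
\begin{enumerate}
\item[(1)] $y_i^k=b_i$ for $i\notin I_k$, and $T_i(y^k)\le y_i^k+2k\delta'$ for $i\in I_k$;
\item[(2)] there exists $z^k\in[y^k,b]$ with $T_i(z^k)\ge z_i^k$ for $i\in I_k$.
\end{enumerate}
Start with $I_0=\emptyset$ and $z^0=b$. At stage $k$ use the oracle to find $\tilde T$ with $\tilde T\le T(y^k)\le\tilde T+\delta'e$. If $\tilde T_i\ge b_i$ for all $i\notin I_k$, then $T(z^k)\ge z^k$ by monotonicity and (2), and we report this. This case includes $k=N$.

Otherwise add to $I_k$ an index with $\tilde T_i<b_i$, obtaining $I_{k+1}$. Fix the components outside $I_{k+1}$ at $b_i$. In the remaining components, $y^k$ is a supersolution of $T-(2k+1)\delta'e$. Apply Theorem~\ref{thm:least} to this map, between $a$ and $y^k$ and with tolerance $\delta'$, and call the result $y^{k+1}$. Then (1) holds at stage $k+1$. For $i\in I_{k+1}$ the inequality $T_i(y)\le y_i+\delta$ holds at $y^k$ and $y^{k+1}$, and between them by order convexity.

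If $y_i^{k+1}=a_i$ for some $i$, we are done. Otherwise the least supersolution in this application lies above $y^{k+1}\gg a$. By \eqref{eq:least} it is a fixed point of the shifted map, so it serves as $z^{k+1}$.
\end{proof}

\subsection{Using the algorithm for computing $\Omega$-paths}

\begin{theorem}\label{thm:path}
For admissible operators with defect $K$, Problem~\ref{prob} can be solved in time
\[
\mathrm{poly}\cdot\big(1+\sqrt{Kr/\eps}\,\big),
\]
where $\mathrm{poly}$ is a polynomial in $N$ and the lengths of $\B,\Lambda,K,\eps$. A returned path is a rational polygon and satisfies $\Gamma(\sigma)+\frac\eps{64}\|\sigma\|e\le\sigma$.
\end{theorem}

\begin{proof}
\emph{The descent.} Put $r_0=\min\{\min\B,\ r/2,\ \eps/(16KN^2)\}$, omitting the last entry if $K=0$. Start at $x=re$ and repeat the following while $\|x\|>r_0$.

Let $R$ be the number of the form $r2^{-k}$ with $R/2<\|x\|\le R$. Let $h$ be the largest number of the form $R2^{-j}$, $j\ge2$, with $KN^2h^2\le\eps R/16$. Put $\eta=\eps R/8$. Let $a_i$ be the larger of $\eta/4$ and the greatest element of $\B\cup h\mathbb Z$ that is less than $x_i$. Apply Lemma~\ref{lem:cell} on the cell $[a,x]$ to
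\[
T=\Gamma^a+\eta e,\qquad\delta=\eta/2 .
\]
Append the resulting polygon to the one constructed so far, and let $x$ be its endpoint.

On this cell $\|s\|\ge R/4$ and $T(s)\le\Gamma(s)+\frac5{32}\eps Re\le\Gamma(s)+\eps\|s\|e$. So if the lemma reports a point with $T(s)\ge s$, then $\Gamma$ does not have margin $\eps$, and we stop.

Otherwise, on every segment on which component $i$ moves,
\begin{equation}\label{eq:slack}
y_i\ge\Gamma_i(y)+\eta/2\ge\Gamma_i(y)+\tfrac\eps{16}\|y\| .
\end{equation}
The right-hand side does not increase during the descent. Therefore $y_i\ge\Gamma_i(y)+\frac\eps{16}\|y\|$ remains true from the start of the first segment on which component $i$ moves. Since $\eta$ does not increase, \eqref{eq:slack} also shows that $x_i\ge\eta/2$ throughout. Hence $0\ll a\ll x$ at each step, and the bound $\eta/4$ is never reached.

\emph{The number of steps.} In each step some component moves down to a point of $\B\cup h\mathbb Z$. Breakpoints account for at most $N|\B|$ steps. For fixed $R$ there are at most $NR/h\le N(4+8N\sqrt{KR/\eps})$ further steps. Summing over $R$ gives
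\[
O\big(N|\B|+N\log(2r/r_0)+N^2\sqrt{Kr/\eps}\,\big)
\]
steps. All vertices have polynomial length, by the last assertion of Lemma~\ref{lem:cell}.

\emph{The two ends.} Let $w$ be the last vertex of norm $r$. Its components either have moved already or move on the next segment. So $\Gamma(y)+\frac\eps{16}\|y\|e\le y$ holds at $w$ and at all later points. At the final vertex $x$ the box $[0,x]$ is a cell. Order convexity of $\Gamma^0$ gives, for $\lambda\in[0,1]$,
\[
\Gamma(\lambda x)\le\lambda\Gamma(x)+\tfrac K2\lambda N^2\|x\|^2e\le\lambda x-\tfrac\eps{32}\|\lambda x\|e .
\]
We append the segment from $x$ to $0$.

\emph{Strict monotonicity.} Parametrize the polygon between $0$ and $w$ as $\bar\sigma(t)$ with $\langle e,\bar\sigma(t)\rangle=t\langle e,w\rangle$. Put
\[
\sigma(t)=(1-\vartheta)\bar\sigma(t)+\vartheta tw,\qquad\vartheta=\frac{\eps}{64N(\Lambda+2)} .
\]
All slopes of $\sigma$ are positive because $w\gg0$. Since $\|tw\|\le N\|\bar\sigma(t)\|$, we have $(\Lambda+2)\|\sigma-\bar\sigma\|\le\frac\eps{64}\|\bar\sigma\|$. Together with $\Gamma(\bar\sigma)+\frac\eps{32}\|\bar\sigma\|e\le\bar\sigma$ this gives the claimed inequality.
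\end{proof}

\section{Lower bounds for libraries that are not order convex}\label{sec:low}

A function that is not order convex is strictly concave along some increasing segment. We cancel this concavity, almost exactly, with a convex function built from maxima and averages. What remains of the sum can be used to encode a computation.

\subsection{Programs and folding}

A \emph{program} is a finite list of functions of one real variable $t$. Each entry is a linear function $\alpha t$, or an earlier entry plus a constant, or a maximum or convex combination of earlier entries. All numbers are rational. The program computes its last entry. Its \emph{weight} is the sum of the absolute values of the coefficients $\alpha$ and the added constants. Programs can be multiplied by positive constants, by scaling these numbers. They can be added, by doubling and averaging.

Put $\rho_k=2^{-k}$ and define
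\[
d_0(\tau)=\tau,\qquad d_{k+1}=|d_k|-\rho_{k+1}.
\]
Induction gives
\begin{equation}\label{eq:dn}
|d_n(\tau)|\le\rho_n+(|\tau|-1)_+ .
\end{equation}

\begin{lemma}\label{lem:fold}
Let $\lambda>0$, and write two entries of a program as $A_0^\pm=m\pm2\lambda\tau$, with functions $m$ and $\tau$. Define
\[
A_{k+1}^+=\max\{A_k^+,A_k^-\}-\tfrac34\lambda\rho_k^2,\qquad
A_{k+1}^-=\tfrac12(A_k^++A_k^-)+\tfrac14\lambda\rho_k^2 .
\]
Then, with $d_k=d_k(\tau)$,
\[
A_k^\pm=m+\lambda(\tau^2-d_k^2\pm2\rho_kd_k),\qquad\tfrac12(A_n^++A_n^-)=m+\lambda(\tau^2-d_n^2).
\]
If at some level $k$ the maximum is replaced by $A_k^+$ or $A_k^-$, the formulas remain true with $|d_k|$ replaced by $d_k$ or $-d_k$, respectively, in the definition of $d_{k+1}$.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Let $v\in\{|d_k|,d_k,-d_k\}$ and $d_{k+1}=v-\rho_k/2$. Since $v^2=d_k^2$,
\[
-d_{k+1}^2+2\rho_{k+1}d_{k+1}=-d_k^2+2\rho_kv-\tfrac34\rho_k^2,\qquad
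-d_{k+1}^2-2\rho_{k+1}d_{k+1}=-d_k^2+\tfrac14\rho_k^2 .
\]
These identities are the induction step.
\end{proof}

Folding adds $O(n)$ entries and weight at most $\frac43\lambda$.

\begin{lemma}\label{lem:sat}
From a Boolean formula in conjunctive normal form, with $n$ variables and $M$ nonempty clauses, we can construct in polynomial time a program $G(\tau)$ with the following properties. If the formula is satisfiable, then $G(\tau)=\tau^2$ for some $\tau\in[-1,1]$. Otherwise $G(\tau)\le\tau^2-4^{-n}/M$ on $[-1,1]$.
\end{lemma}

\begin{proof}
Number the variables $0,\dots,n-1$. Call variable $k$ true at $\tau$ if $d_k(\tau)\ge0$. Every assignment occurs at some $\tau\in[-1,1]$ with $d_n(\tau)=0$. Indeed, start from $d_n=0$ and put $d_k=\pm(d_{k+1}+\rho_{k+1})$ with the desired signs. Then $0<|d_k|<\rho_k$ for all $k<n$.

For each literal apply Lemma~\ref{lem:fold} with $m=0$ and $\lambda=1$. At the level $k$ of its variable, replace the maximum by $A_k^+$ if the literal is positive and by $A_k^-$ if it is negative. The result is $\tau^2-(d_n')^2$, where $d'$ is the modified sequence. If the literal is true at $\tau$, then $d'=d$. If it is false, then $|d'_{k+1}|\ge\rho_{k+1}$, and hence $|d'_j|\ge\rho_j$ for all $j>k$.

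Let $G$ be the average, over the clauses, of the maximum of these functions over the literals of the clause. Each clause contributes at most $\tau^2$. A false clause contributes at most $\tau^2-4^{-n}$. A true clause contributes $\tau^2$ if $d_n(\tau)=0$.
\end{proof}

Next we approximate an arbitrary strictly convex germ to arbitrary order.

\begin{lemma}\label{lem:approx}
Let $f$ be $C^\infty$ near $0$ with $f''(0)>0$. Assume that each Taylor coefficient of $f$ at $0$ can be approximated in polynomial time, and let $p\ge2$. There is a constant $C$ such that for all sufficiently small $\ell=2^{-j}$ we can construct, in time polynomial in $j$, a program of length at most $Cj$ and weight at most $C$ that differs from $f$ by at most $C\ell^p$ on $[0,\ell]$.
\end{lemma}

\begin{proof}
We use induction on $p$. For $p=2$ take the rounded tangent. For the step from $p$ to $p+1$ fix a rational $\beta\in(0,f''(0)/2)$ and write
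\[
f(t)=f(0)+f'(0)t+\beta t^2+c\,g(t)^2,\qquad g(0)=0,\quad g'(0)>0 .
\]
For each rational $c>0$ this defines a smooth germ $g$. Its Taylor coefficients arise from those of $f$ by arithmetic operations and one square root of a positive constant. As $g$ is proportional to $c^{-1/2}$, we can fix $c$ so large that $u=\beta t^2+g$ has $u''(0)>0$.

By induction there is a program $\tilde u=u+O(\ell^p)$. By Lemma~\ref{lem:fold}, with $n=(p+1)j$, there is a program $\tilde v=\beta t^2+O(\ell^{p+1})$. Put $\tilde g=\tilde u-\tilde v=g+O(\ell^p)$. Apply Lemma~\ref{lem:fold} again, with the same $n$ and with
\[
\lambda=\frac1{16c},\qquad A_0^+=\tilde u,\qquad A_0^-=\tilde v+4\lambda .
\]
Here $\tau=\tilde g/(4\lambda)-1$ and $m=\tilde v+\tilde g/2+2\lambda$, so the output is
\[
\tilde v+c\,\tilde g^2+3\lambda-\lambda d_n(\tau)^2 .
\]
For small $\ell$ we have $0\le g\le8\lambda$ on $[0,\ell]$. Thus $d_n^2=O(\ell^{2p})$ by \eqref{eq:dn}. Since $g=O(\ell)$, we also have $\tilde g^2=g^2+O(\ell^{p+1})$. It remains to subtract $3\lambda$ and to add the affine part of $f$, rounded to accuracy $\ell^{p+1}$.
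\end{proof}

\subsection{From programs to networks}

\begin{proposition}\label{prop:embed}
Let $\mu\in\Lib$ not be order convex, and let $p\in\mathbb N$. There are constants $\ell_0,\theta_0>0$ with the following property. Let $E$ be a program of length $L$ and weight $W_E$, let $\xi\in(0,1]$ be rational, and let $\ell=2^{-j}$ satisfy
\[
\ell\le\ell_0,\qquad\ell W_E\le1,\qquad\ell^p\le\xi .
\]
Put $\Theta=\theta_0\ell^2$. In polynomial time we can construct an $\Lib$-network on $[0,e]$ with $N=O(L+j)$, together with a decay point of norm $1$. Its slopes and factors are bounded by a constant, it has one nonlinear term, and the following holds.
\begin{enumerate}
\item[(a)] If $E(\tau)\le\tau^2-2\xi$ on $[-1,1]$, then $\Gamma$ has margin $\Theta\xi/(20N)$.
\item[(b)] If $E(\tau)\ge\tau^2+\xi$ for some $\tau\in[-1,1]$, then there is $s^*\ne0$ with $\Gamma(s^*)\ge s^*$ that lies below every decay point of norm $1$.
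\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Cancelling the concavity.} By continuity there are rational vectors $z\gg0$ and $q\gg0$ with $z+q\le e$ such that $h(t)=\mu(z+tq)$ has $h''(0)<0$. Fix a rational $c\in(0,-h''(0)/2)$. For $t\in[0,\ell]$ put $\tau=2t/\ell-1$, so that $(t-\ell/2)^2=\ell^2\tau^2/4$.

Apply Lemma~\ref{lem:approx} to $-h(t)-ct^2$ with exponent $p+3$, and add $c\ell t-c\ell^2/4$. If $\ell_0\le1/20$ is small enough, we obtain a program $f_2(t)$ with
\[
\big|f_2+h+\tfrac{c\ell^2}4\tau^2\big|\le\tfrac{c\ell^2}4\,\xi\qquad\text{on }[0,\ell].
\]
Let $f_1=\frac{c\ell^2}4E(\tau)$, regarded as a program in $t$. Let $f$ be the average of the programs $2f_1$ and $2f_2$. Since $\ell W_E\le1$, the weight of $f$ is bounded by a constant $W$.

\emph{The network.} Let $\theta>0$ be a small rational constant. There is a source node $0$, and one node $i$ for each entry of $f$:
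\[
\begin{array}{ll}
\Gamma_i(s)=s_0+\theta\alpha\,(s_0-\frac12)_+&\text{for an entry }\alpha t,\\[2pt]
\Gamma_i(s)=s_l+\theta b\min\{4s_l,1\}&\text{for entry $l$ plus a constant }b.
\end{array}
\]
For a maximum or convex combination, $\Gamma_i$ applies the same operation to the corresponding variables. If $\mu$ has $k$ arguments, we add nodes $i_1,\dots,i_k$ with $\Gamma_{i_l}(s)=s_0$. The output node $o$ has
\[
\Gamma_o(s)=s_f+\theta\mu\big(\beta_1(s_{i_1}),\dots,\beta_k(s_{i_k})\big).
\]
Here $s_f$ belongs to the last entry of $f$, and $\beta_l$ is linear on $[0,\frac12]$ with $\beta_l(\frac12+t)=z_l+tq_l$ for $t\ge0$. Finally, put $I=[\frac12,\frac12+\ell]$ and $\pi(y)=y-\frac13\operatorname{dist}(y,I)$, and close the loop by
\[
\Gamma_0(s)=\max\Big\{\pi(s_o),\ \tfrac35\max_{i\ne0}s_i\Big\}.
\]
The gain applied to $s_o$ here is $\max\{\pi(y),\frac35y\}$, a piecewise linear $\Ki$ function. The slopes of $\pi$ lie in $[\frac23,\frac43]$.

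Without node $0$ the network is acyclic. So for $y\in[0,1]$ the equations $s_0=y$ and $s_i=\Gamma_i(s)$, $i\ne0$, have a unique solution $\nu(y)$, and $\nu(0)=0$. Choose $\theta$ so that $4\theta W\le0.005$ and the nonlinear term is $0.004$-Lipschitz. The nonconstant factors $1\pm4\theta|b|$ and $1\pm\theta|\alpha|$ then have products between $1-4\theta W$ and $\exp(4\theta W)$. Hence every $\nu_i$ has slopes in $[0.99,1.01]$. Induction along the acyclic order also gives, for $s_0\in[0,1]$ and $\eta\ge0$,
\begin{align}
s_i\le\Gamma_i(s)+\eta\ \text{ for all }i\ne0\quad&\Longrightarrow\quad s\le\nu(s_0)+2N\eta e,\label{eq:up}\\
s_i\ge\Gamma_i(s)\ \text{ for all }i\ne0\quad&\Longrightarrow\quad s\ge\nu(s_0).\label{eq:down}
\end{align}
For $y=\frac12+t\in I$ all $\nu_i(y)$ exceed $\frac14$. Therefore the node of an entry $g$ has the value $y+\theta g(t)$. With $\theta_0=\theta c/4$, which we may assume to be at most $1$, we conclude that
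\begin{equation}\label{eq:loop}
\big|\nu_o(y)-y-\Theta\,(E(\tau)-\tau^2)\big|\le\Theta\xi\qquad\text{for }y\in I .
\end{equation}

\emph{A decay point.} Put $w_0=0.9$ and $w_o=1$. For the other nodes put $w_i=\Gamma_i(w)+1/(100N)$, in the acyclic order. This uses only piecewise linear functions. The estimate behind \eqref{eq:up} shows that these $w_i$ and $\Gamma_o(w)$ are at most $0.93$. Moreover $\Gamma_0(w)\le\pi(1)\le0.85$. So $w$ is a decay point of norm $1$.

\emph{Proof of (a).} Put $\gamma=\Theta\xi$ and $\eps=\gamma/(20N)$. Suppose that $0\ne s\in[0,e]$ and $s\le\Gamma(s)+\eta e$ with $\eta=\eps\|s\|$. Let $D=\operatorname{dist}(s_0,I)$. By \eqref{eq:loop}, the slope bounds and \eqref{eq:up},
\[
s_o\le s_0-\gamma+0.01D+2N\eta .
\]
Consequently
\[
\pi(s_o)+\eta\le s_0-\tfrac13D-\tfrac23\gamma+\tfrac43(0.01D+2N\eta)+\eta<s_0 .
\]
The inequality for node $0$ must therefore come from the second entry of its maximum. This gives $s_0\le\frac35(1.01s_0+2N\eta)+\eta$, so $s_0\le6N\eta$. Now \eqref{eq:up} yields $\|s\|\le9N\eps\|s\|<\|s\|$, a contradiction.

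\emph{Proof of (b).} By \eqref{eq:loop} there is $y\in I$ with $\nu_o(y)\ge y$. Then $\pi(\nu_o(y))\ge\pi(y)=y$, so $s^*=\nu(y)$ satisfies $\Gamma(s^*)\ge s^*$. Any decay point $w'$ of norm $1$ has $w'_0>\frac35>y$, by the definition of $\Gamma_0$. Hence $w'\ge\nu(w'_0)\ge s^*$ by \eqref{eq:down}.
\end{proof}

The gain matrices of these networks are irreducible and have zero diagonal. So the networks lie within the setting of \cite{GW}.

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Let $\Lib$ be a library, and consider Problem~\ref{prob} for $\Lib$-networks.
\begin{enumerate}
\item[(i)] If every member of $\Lib$ is order convex, the problem can be solved in time polynomial in the input length and $\log(1/\eps)$. The returned path is a polygon.
\item[(ii)] Otherwise the problem is NP-hard, even if $r=1$, the network has one nonlinear term, and a decay point $w$ of norm $1$ is supplied. For such inputs it is also coNP-hard to decide whether $\Gamma^k(w)\to0$.
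\item[(iii)] In the situation of (ii), let $\delta\in(0,\frac12)$. For arbitrarily small $\eps$ there is an $\Lib$-network with margin $\eps$ on $[0,e]$ for which every piecewise polynomial $\Omega$-path of norm $1$ has total degree at least $\eps^{-1/2+\delta}$. It has $O(\log(1/\eps))$ subsystems and encoding length polynomial in $\log(1/\eps)$, and its slopes and factors are bounded independently of $\eps$.
\item[(iv)] If the members of $\Lib$ have bounded second derivatives, the problem can be solved in time $\mathrm{poly}\cdot(1+\sqrt{Kr/\eps})$, with $K$ as in Lemma~\ref{lem:adm} and $\mathrm{poly}$ as in (i).
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (iv) follow from Lemma~\ref{lem:adm} and Theorem~\ref{thm:path}.

(ii) Given a formula, take $G$ from Lemma~\ref{lem:sat}, and put $\xi=4^{-n}/(3M)$ and $E=G+\xi$. Apply Proposition~\ref{prop:embed} with $p=1$ and the largest permitted $\ell$, and put $\eps=\Theta\xi/(20N)$.

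If the formula is unsatisfiable, then (a) applies, and an algorithm for Problem~\ref{prob} must return a path. The decreasing sequence $\Gamma^k(w)$ converges to a fixed point in $[0,e]$, which must be $0$. If the formula is satisfiable, then (b) applies. By \eqref{eq:sgc} there is no $\Omega$-path of norm $1$, and $\Gamma^k(w)\ge s^*$ for all $k$.

(iii) Let $n$ be large and $\xi=4^{-n}/20$. Use Lemma~\ref{lem:fold} with $m=0$ and $\lambda=1$, and put
\[
E=\tfrac12(A_n^++A_n^-)-2\xi=\tau^2-d_n^2-2\xi .
\]
Apply Proposition~\ref{prop:embed} with $j=\lceil\delta n\rceil$ and $p=\lceil3/\delta\rceil$. Then $N=O(n)$. By (a) the network has a margin $\eps$ with $c'4^{-(1+\delta)n}/n\le\eps\le4^{-n}$, for a constant $c'>0$.

Let $\sigma$ be an $\Omega$-path of norm $1$. As in the proof of (b), $\sigma_0(1)>\frac35$, so $\sigma_0$ traverses $I$. Consider a point $s$ of the path with $s_0=y\in I$ and corresponding parameter $\tau$. Let $i$ be the node of the entry $A_n^+$ in $2f_1$. Its value in $\nu(y)$ is $y+2\Theta A_n^+(\tau)$, and $x=s_i-\nu_i(y)$ is nonnegative by \eqref{eq:down}.

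Between node $i$ and node $o$ lie two averages and one addition of a constant. Hence $s_o\ge\nu_o(y)+x/4$. On the other hand, $\pi(s_o)<s_0=\pi(y)$ gives $s_o<y$. If $d_n(\tau)=0$, then \eqref{eq:loop} therefore implies $x<12\Theta\xi$.

Now consider the quadratic polynomial
\[
Q(s)=s_i-s_0-2\Theta\tau^2-20\Theta\xi,\qquad\tau=(2s_0-1)/\ell-1 .
\]
On the part of the path under consideration,
\[
Q=x+2\Theta(2\rho_nd_n-d_n^2)-20\Theta\xi .
\]
So $Q<0$ where $d_n=0$. Where $d_n=\rho_n$, we have $Q\ge2\Theta4^{-n}-20\Theta\xi>0$. The latter case occurs at the $2^{n-1}+1$ points $\tau=-1+l\,2^{2-n}$, $0\le l\le2^{n-1}$, and $d_n$ has a zero between any two of them. Thus $Q\circ\sigma$ changes sign at least $2^n$ times.

The first zero after each of these points of nonzero sign is a root of a nonzero polynomial piece of $Q\circ\sigma$. A piece of $\sigma$ of degree $D$ contributes at most $2D$ such roots. So the total degree is at least $2^{n-1}$. Since $(1+\delta)(1-2\delta)<1$, this exceeds $\eps^{-1/2+\delta}$ for large $n$.
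\end{proof}

For a library with bounded second derivatives, the networks in (iii) have $K$ polynomial in $\log(1/\eps)$. So the exponent $1/2$ in (iv) is optimal, for every such library that is not order convex, among algorithms that list the coefficients of a piecewise polynomial path.

\section{Examples}\label{sec:ex}

\subsection{Order convex operators that are not convex}

The nonnegative, monotone, order convex functions include all nonnegative monotone convex functions and all polynomials with nonnegative coefficients. The class is closed under sums, maxima, products and composition. For example, the library consisting of
\[
s_1+s_2+s_1s_2,\qquad\sqrt{s_1^2+s_2^2},\qquad s^2,\qquad\exp(s)-1
\]
falls under Theorem~\ref{thm:main}(i). The first member is not convex, and it produces nonconvex sets of decay points.

Order convexity is in fact no restriction on a fixed hyperplane $\langle e,s\rangle=c$. If $T$ is any monotone $C^2$ map on a box in $\R^N_+$, then $T+\frac K2(\langle e,s\rangle^2-c^2)e$ is monotone and order convex for large $K$. It agrees with $T$ on that hyperplane.

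\subsection{A biochemical control circuit model}

The Monod function $s/(1+s)$ is strictly concave. So it alone, used once in a network of sums, maxima and piecewise linear gains, leads to (ii) and (iii). Part (iv) applies as well.

The control circuit studied in \cite{KJ,GW} has gains
\[
\gamma_\zeta(s)=\tfrac12\,\phi(\sqrt{2s})^2,\qquad\phi(t)=\ln\big(1+\zeta(\exp(t)-1)\big),
\]
where we take $\zeta>0$ rational. With $t=\sqrt{2s}$ we have $\gamma_\zeta'(s)=\phi'(t)\phi(t)/t$, and $\phi''$ has the sign of $1-\zeta$. Thus $\gamma_\zeta$ is convex for $\zeta<1$ and strictly concave for $\zeta>1$. The library $\{\gamma_\zeta\}$ is tractable in the first case and hard in the second. This concerns the class of all networks built from the gain, and not the particular circuit.

The perturbed circuit in the arXiv version of \cite{GW} shows why the step from a decay point to the origin needs a certificate. Its second component contains the summand $0.001s_2^{0.9}$, so $s_2\ge10^{-30}$ implies $\Gamma_2(s)\ge10^{-30}$. The orbit of the decay point computed there consequently does not tend to zero, contrary to what is stated. A numerical threshold such as $10^{-9}$ cannot detect this. That gain is not Lipschitz and lies outside our libraries. Within them, Theorem~\ref{thm:path} replaces the test of the orbit by a finite polygon that reaches the origin.

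\section{Conclusions}

For networks built from sums, maxima, piecewise linear gains and a library, order convexity separates polynomial time from NP-hardness in the construction of $\Omega$-paths. It also separates paths of polynomial size from paths of exponential size. Outside the order convex case, knowing a decay point does not remove the difficulty. With bounded second derivatives the best exponent of $1/\eps$ is then $1/2$.

Our lower bounds use maxima, so they do not classify purely additive networks. Nor do they determine the complexity of finding a single decay point for a library that is not order convex. The paths are semi-global in the sense of \cite{GW}: their norm is prescribed, but finite. Finally, the midpoint algorithm was designed for its worst case bound and has not been tested numerically.

\end{document}
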